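\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Tab}{\mathrm{Table}}
\newcommand{\Expand}{\mathrm{Expand}}
\newcommand{\seed}{\mathrm{seed}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\SPN}{\mathrm{SPN}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Attribute-Efficient Learning of Parities:\\ Hardness from Decoding}
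\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parity of $k$ out of $d$ variables can be learned from $O(k\log d)$ noiseless examples, and Blum asked whether a polynomial-time algorithm can make do with $\poly(k\log d)$. We give a negative answer, assuming that learning parity with noise (LPN) in dimension $n$ takes time $2^{\Omega(\eta n)}$ at some noise rate $\eta$ with $\omega(\log n/n)\le\eta\le o(1)$. Earlier evidence rested on hardness at noise rates approaching $1/n$. If the assumption holds with unlimited samples, then polynomial-time learners cannot even manage with $\poly(k)\cdot d^{1-\eps}$ examples, so the sample exponent of Gaussian elimination is optimal.

We also derive the negative answer from syndrome decoding. An attribute-efficient learner would decode random linear codes of any constant rate from $t=n^{1-\eps}$ errors in time $2^{t^{1-\Omega(1)}}$, whereas the best known time has been $2^{\Theta(t)}$ since 1962. Our lower bounds hold for arbitrary hypotheses, in both the distribution-free PAC model and the mistake-bound model.
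\end{abstract}

\section{Introduction}

Many learning problems come with a huge number of features, of which only a few affect the label. In principle the irrelevant features cost very little: for simple classes of functions with $k$ relevant variables out of $d$, the sample complexity grows only logarithmically in $d$. A polynomial-time learner that uses $\poly(k\log d)$ examples is called \emph{attribute-efficient}~\cite{Lit88,BHL95}. Littlestone's Winnow algorithm~\cite{Lit88} achieves this guarantee for disjunctions and for halfspaces with small weights.

Parity functions are among the simplest classes for which no such algorithm is known, and Blum~\cite{Blu98} posed its existence as an open problem. Exhaustive search learns a $k$-sparse parity from $O(k\log d)$ examples in time $d^{O(k)}$, while Gaussian elimination runs in polynomial time and uses $O(d)$ examples. The best polynomial-time algorithms use roughly $d^{1-1/k}$ examples~\cite{KS06} or make roughly that many mistakes~\cite{BGM10}, and the question is still recorded as unresolved in recent work~\cite{tC26}.

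Three kinds of negative evidence are known. There are classes, built for the purpose from one-way functions, that efficient learners can learn only with many extra examples~\cite{DGR99,Ser00}. For parities themselves there are worst-case hardness results, but these restrict the form of the hypothesis~\cite{BGGS16}. Closest to our work, Feldman~\cite{Fel07} showed that attribute-efficient learning of parities under the uniform distribution is equivalent to decoding high-rate random linear codes from very few errors. In the language of \emph{learning parity with noise} (LPN), a learner that reads few examples tolerates any noise that is too rare to appear in its sample. To exclude all attribute-efficient learners this way, one has to assume that LPN in dimension $n$ is hard at noise rate $n^{-\gamma}$ for $\gamma$ arbitrarily close to $1$, which is nearly a restatement of the desired conclusion.

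In this work we show that an attribute-efficient learner would also cope with noise that is far too frequent to avoid. It would improve the exponent of LPN by a power of the noise rate, and it would do the same for decoding constant-rate random codes. Blum's question therefore has a negative answer unless the known algorithms for these problems are far from optimal.

\subsection{Our Results}

We state the results informally here and give the definitions in Section~\ref{sec:prelims}. In LPN we see pairs $(u,\ip{u}{s}+\xi)$, where $u\in\F^n$ is uniform and the bit $\xi$ equals $1$ with probability $\eta$, and we must find $s$. Prange's algorithm~\cite{Pra62} guesses $n$ noiseless equations, and takes time $\poly(n)\cdot2^{O(\eta n)}$. For $\eta\le1/\log n$, later algorithms improve at most the constant in this exponent; see~\cite{CS16,EKM17}. At higher noise rates the algorithms of~\cite{BKW03,Lyu05} take over.

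\medskip\noindent\textbf{Hardness from Learning Parity with Noise.}
Our first result turns a learner for noiseless sparse parities into an algorithm for LPN.

\begin{theorem}[Informal]\label{thm:intro-lpn}
If parities are attribute-efficiently learnable, then there is a constant $c>0$ such that, for all sufficiently small $\eta\ge1/n$, LPN can be solved from $\poly(n)$ samples in time $\poly(n)\cdot2^{\eta^{1+c}n}$.
\end{theorem}

For $\eta\le n^{-1/(1+c)}$ this running time is polynomial, and we recover the connection described above. The rest of the range is new, and hardness at any \emph{one} rate in it is enough for a negative answer. For instance, it suffices that LPN takes time $2^{\Omega(\eta n)}$ at $\eta=1/\log n$. It also suffices that LPN takes time $2^{n^{1/2-o(1)}}$ at the rate $\eta=n^{-1/2}$ used in Alekhnovich's cryptosystem~\cite{Ale03}. A stronger form of the latter assumption has been used to construct collision-resistant hash functions~\cite{YZW19}.

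The reduction also applies to learning a $t$-sparse parity with noise, where it gives time $n^{O(\eta^{c}t+\log(t\log n))}$. For $t=\log n$ and constant noise, the known algorithms~\cite{GRV11,Val15} take time at least $n^{(1/2-o(1))t}$, however small the constant $\eta$ is.

\medskip\noindent\textbf{The Optimal Sample Exponent.}
If the LPN algorithm may draw as many samples as its running time allows, then the same conclusion follows from a much weaker learner.

\begin{theorem}[Informal]\label{thm:intro-sublinear}
Assume that LPN with unlimited samples takes time $2^{\Omega(\eta n)}$ for some noise rate with $\omega(\log n/n)\le\eta\le o(1)$. Then for every $\eps>0$, no polynomial-time algorithm learns $d^{\eps}$-sparse parities from $d^{1-\eps}$ examples.
\end{theorem}

Here $O(d^\eps\log d)$ examples suffice with unlimited time and $O(d)$ suffice in polynomial time, so the gap between the two exponents is as large as it can be.

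\medskip\noindent\textbf{Hardness from Syndrome Decoding.}
Theorem~\ref{thm:intro-lpn} uses polynomially many noisy equations, while a code of constant rate supplies only $O(n)$. A second reduction handles this case when the error rate is polynomially small.

\begin{theorem}[Informal]\label{thm:intro-sd}
If parities are attribute-efficiently learnable, then for every $\eps\in(0,1)$, random linear codes of length $n$ and any constant rate can be decoded from $t=n^{1-\eps}$ random errors in time $2^{t^{1-\Omega(1)}}$, with success probability $1/\poly(n)$.
\end{theorem}

Both reductions hide a label in the value $P(s)$ of a known low-degree polynomial $P$ at an unknown sparse vector $s$. The learner's features are the values of $P$ at all vectors that are much sparser than $s$. By interpolation, a small set of these features is an additive secret sharing of $P(s)$, so the label is a sparse parity. For LPN, we let $P$ be a majority vote over noisy equations. A vote of degree $\Delta$ is wrong with probability about $\eta^{\Delta}$. If the features have a $\delta$ fraction of the weight of $s$, then the parity has about $\delta^{-\Delta}$ relevant variables. Taking $\delta$ to be a small power of $\eta$ makes errors so rare, compared with the sparsity, that the learner sees none.

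Treating a polynomial in noisy equations as a linear function of new variables is the idea of Arora and Ge~\cite{AG11}, and turning a decryption function into a hard learning problem goes back to Kearns and Valiant~\cite{KV94}. Our contribution is to make the resulting linear function far sparser than the number of correct examples that we can generate for it.

Some assumption is needed for these lower bounds, since $\mathsf{P}=\mathsf{NP}$ would give an attribute-efficient learner. We note two limitations. Our hard distributions are not uniform and depend on the target, so for learners that work only under the uniform distribution we do not improve on~\cite{Fel07}. Also, at a fixed rate such as $n^{-1/2}$ we need nearly optimal hardness of LPN, and we do not know whether superpolynomial hardness would be enough.

\section{Preliminaries}\label{sec:prelims}

Logarithms are to base $2$, and arithmetic on bits is over $\F$. The \emph{weight} of a vector is its number of nonzero entries, and $\one_U$ is the indicator vector of a set $U$. We write $\binom{n}{\le x}$ for the number of subsets of $[n]=\{1,\dots,n\}$ of size at most $x$, and use the standard bounds
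\begin{equation}\label{eq:binom}
\binom{n}{\le x}\le(n+1)^x\quad\text{for }x\ge0,
\qquad\qquad
\binom{n}{\le x}\le\Big(\frac{3n}{x}\Big)^{x}\quad\text{for real }0<x\le n.
\end{equation}
A \emph{$k$-sparse parity} on $\F^d$ is a function $\chi_V(x)=\sum_{i\in V}x_i$ with $|V|\le k$.

Since we prove lower bounds, we ask as little as possible of the learner. It only has to predict one label.

\begin{definition}[Parity Learner]\label{def:learner}
A \emph{parity learner with $m=m(d,k)$ examples and time $T=T(d,k)$} is a randomized algorithm $\mathcal A$ that is given $d$ and $k\le d$, always halts within $T$ steps, and has the following property. For every $k$-sparse parity $\chi$ and every distribution $D$ on $\F^d$,
\[
\Pr_{x_1,\dots,x_{m+1}\sim D}\Big[\mathcal A\big((x_1,\chi(x_1)),\dots,(x_m,\chi(x_m)),x_{m+1}\big)=\chi(x_{m+1})\Big]\ge\frac23 .
\]
The learner is \emph{attribute-efficient with exponent $a$}, for an integer $a\ge1$, if $T=\poly(d)$ and $m=\lceil(k\log d)^a\rceil$.
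\end{definition}

A PAC learner with error and failure probability $1/6$ meets this guarantee, whatever efficiently evaluable hypothesis it outputs. An online learner with mistake bound $M$ meets it with $m=3M$: run the learner on the first $j$ examples, for a uniform $j\in\{0,\dots,m\}$, and then on $x_{m+1}$. This prediction is wrong with probability at most $M/(m+1)$. So our results apply to both models. In particular, Gaussian elimination, which makes at most $d$ mistakes, is a parity learner with $3d$ examples.

\begin{definition}[Parity with Noise]
An \emph{$(s,\eta)$-sample}, for $s\in\F^n$, is a pair $(u,\ip{u}{s}+\xi)$, where $u\in\F^n$ is uniform and $\xi$ is an independent bit that equals $1$ with probability $\eta$. An algorithm \emph{solves $\LPN(n,\eta)$} if, for every $s$, given independent $(s,\eta)$-samples, it outputs $s$ with probability at least $2/3$. The sparse problem $\SPN(n,t,\eta)$ is the same with the promise that $s$ has weight at most $t$.
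\end{definition}

\begin{definition}[Syndrome Decoding]
Let $\rho\in(0,1)$. An instance of $\SD(n,\rho,t)$ is a pair $(H,Hs)$, where $H\in\F^{\lfloor\rho n\rfloor\times n}$ is uniform and $s\in\F^n$ is an independent uniform vector of weight $t$. The goal is to find $s$.
\end{definition}

Our formal theorems are unconditional reductions. To read the first two as lower bounds, the following assumption is all that we need.

\begin{assumption}\label{as:lpn}
For every $c>0$ there is a noise rate $\eta=\eta(n)$, with $1/n\le\eta\le o(1)$, for which no algorithm solves $\LPN(n,\eta)$ from $\poly(n)$ samples in time $\poly(n)\cdot2^{\eta^{1+c}n}$. The \emph{unlimited-sample version} drops the bound on the number of samples.
\end{assumption}

\paragraph{Comparison with the low-noise assumption}
Suppose that LPN has no polynomial-time algorithm at noise rate $n^{-\gamma}$, for every $\gamma\in(0,1)$. Then both versions of Assumption~\ref{as:lpn} hold, by taking $\eta=n^{-1/(1+c)}$. So our assumption is implied by the one behind the earlier evidence. It is also implied by a lower bound of $2^{\Omega(\eta n)}$ at any single rate with $\omega(\log n/n)\le\eta\le o(1)$, and by a lower bound of $2^{n^{1-\gamma-o(1)}}$ at any single rate $n^{-\gamma}$. We know of no way to derive the low-noise assumption from either of these.

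\section{From attribute efficiency to noise tolerance}\label{sec:lpn}

In this section we prove Theorems~\ref{thm:intro-lpn} and~\ref{thm:intro-sublinear}, whose formal versions follow. Implicit constants depend only on the learner.

\begin{theorem}[Attribute-efficient learners tolerate noise]\label{thm:lpn}
Suppose there is an attribute-efficient parity learner with exponent $a$, and let $\alpha=1/(4a)$. There is a constant $\eta_0>0$ such that the following hold for all $0<\eta\le\eta_0$.
\begin{enumerate}
\item For $1\le t\le n$, the problem $\SPN(n,t,\eta)$ can be solved from $\poly(t,\log n,1/\eta)$ samples in time $\binom{n}{\le w}^{O(1)}$, for an integer
\[
w\le\eta^{\alpha}t+1+\frac{8a\log(t\log(n+1))}{\log(1/\eta)}.
\]
\item If $\eta\ge1/n$, then $\LPN(n,\eta)$ can be solved from $\poly(n)$ samples in time $\poly(n)\cdot2^{\eta^{1+\alpha/2}n}$.
\end{enumerate}
In particular, under Assumption~\ref{as:lpn} there is no attribute-efficient parity learner.
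\end{theorem}

\begin{theorem}[Sublinear learners tolerate noise]\label{thm:sublinear}
Let $a\ge1$ and $\eps\in(0,1)$. Suppose there is a parity learner with $\lceil k^ad^{1-\eps}\rceil$ examples and time $\poly(d)$. Then there are constants $c,\eta_0>0$ such that $\LPN(n,\eta)$ can be solved in time $\poly(n)\cdot2^{\eta^{1+c}n}$ whenever $1/n\le\eta\le\eta_0$.
\end{theorem}

We begin with the encoding of polynomials as examples, which we will use again in Section~\ref{sec:sd}.

\begin{definition}[Table of a polynomial]\label{def:table}
Fix integers $1\le t\le n$ and $1\le\Delta\le B$, and set
\[
w=\Delta\lceil t/B\rceil,\qquad d=\binom{n}{\le w},\qquad k=\min\left\{d,\binom{B}{\le\Delta}\right\}.
\]
The \emph{table} of a function $P:\F^n\to\F$ is the vector
\[
\Tab(P)=\big(P(\one_U)\big)_{U\subseteq[n],\,|U|\le w}\in\F^d .
\]
\end{definition}

When $B$ is much larger than $\Delta$, the table lists only points whose weight is much smaller than $t$. The next lemma says that a value at weight $t$ can still be recovered from a few entries, and that these entries do not depend on the polynomial.

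\begin{lemma}[Sparse interpolation]\label{lem:interp}
For every $s\in\F^n$ of weight at most $t$ there is a $k$-sparse parity $\chi$ on $\F^d$ such that $\chi(\Tab(P))=P(s)$ for every polynomial $P$ of degree at most $\Delta$.
\end{lemma}

\begin{proof}
Partition the support of $s$ into sets $S_1,\dots,S_B$ of size at most $\lceil t/B\rceil$, some of which may be empty. For $J\subseteq[B]$ let $S_J=\bigcup_{j\in J}S_j$. Given $P$, define
\[
Q(z_1,\dots,z_B)=P\Big(\sum_{j\in[B]}z_j\one_{S_j}\Big).
\]
This is a polynomial of degree at most $\Delta$, so as a function on $\F^B$ it has a multilinear expansion $\sum_{|I|\le\Delta}q_I\prod_{j\in I}z_j$. By M\"obius inversion, $q_I=\sum_{J\subseteq I}Q(\one_J)$. Therefore
\[
P(s)=Q(1,\dots,1)=\sum_{|I|\le\Delta}q_I=\sum_{|I|\le\Delta}\ \sum_{J\subseteq I}P(\one_{S_J}).
\]
Every $J$ in this sum has $|J|\le\Delta$, so $|S_J|\le w$ and $P(\one_{S_J})$ is an entry of the table. At most $k$ distinct sets $S_J$ occur. Let $\chi$ be the parity of those that occur an odd number of times.
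\end{proof}

We apply the lemma to a majority vote. The following description of majority is standard.

\begin{fact}\label{fact:maj}
Let $\Delta$ be a power of two, possibly $1$, and let $\Maj$ be the majority function on $2\Delta-1$ bits. Then $\Maj$ has degree $\Delta$ over $\F$. If its inputs are independent and each equals $1$ with probability $\eta$, then it equals $1$ with probability at most $(4\eta)^\Delta$.
\end{fact}

\begin{proof}
On an input of weight $j$, the elementary symmetric polynomial of degree $\Delta$ takes the value $\binom{j}{\Delta}\bmod2$. For $j<2\Delta$, Lucas's theorem says that this is $1$ exactly when $j\ge\Delta$. For the second claim, a union bound gives probability at most $\binom{2\Delta-1}{\Delta}\eta^\Delta\le(4\eta)^\Delta$.
\end{proof}

\subsection{Removing the noise}

The procedure in Figure~\ref{fig:test} uses a parity learner to tell noisy parities from random labels.

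\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\smallskip
\textsc{Test}$(n,t,\Delta,B)$:

\smallskip
\textbf{Input:} A source of samples in $\F^n\times\F$ and a parity learner $\mathcal A$. Here $\Delta$ is a power of two, $d$ and $k$ are as in Definition~\ref{def:table}, and $m=m(d,k)$.

\textbf{Output:} Accept or reject.
\begin{enumerate}
\item (Build examples). For each $j\in[m+1]$, draw a uniform bit $b_j$ and fresh samples $(u_1,y_1),\dots,(u_{2\Delta-1},y_{2\Delta-1})$. Let $x_j=\Tab(P_j)$, where
\[
P_j(z)=b_j+\Maj\big(\ip{u_1}{z}+y_1,\ \dots,\ \ip{u_{2\Delta-1}}{z}+y_{2\Delta-1}\big).
\]
\item (Predict). Run $\mathcal A$ on $(x_1,b_1),\dots,(x_m,b_m)$ and $x_{m+1}$.
\item (Compare). Accept if the prediction is $b_{m+1}$.
\end{enumerate}
\smallskip
\end{minipage}}
\caption{Distinguishing noisy parities from random labels}
\label{fig:test}
\end{figure}

\begin{lemma}\label{lem:test}
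Suppose that
\begin{equation}\label{eq:condition}
(m+1)(4\eta)^\Delta\le\frac1{12}.
\end{equation}
If $s$ has weight at most $t$, then \textsc{Test} accepts $(s,\eta)$-samples with probability at least $7/12$. It accepts uniform samples from $\F^n\times\F$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
First consider $(s,\eta)$-samples, and let $\chi$ be the parity that Lemma~\ref{lem:interp} gives for $s$. The vectors $x_1,\dots,x_{m+1}$ are independent and identically distributed. If we gave $\mathcal A$ the labels $\chi(x_j)$, it would therefore predict $\chi(x_{m+1})$ with probability at least $2/3$. Each $P_j$ has degree at most $\Delta$ by Fact~\ref{fact:maj}, so
\[
\chi(x_j)=P_j(s)=b_j+\Maj(\xi_1,\dots,\xi_{2\Delta-1}),
\]
where the $\xi_i$ are the noise bits of the samples used for $P_j$. By Fact~\ref{fact:maj} and~\eqref{eq:condition}, with probability at least $11/12$ we have $\chi(x_j)=b_j$ for all $j\in[m+1]$. So \textsc{Test} accepts with probability at least $2/3-1/12$.

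Now consider uniform samples. Complementing all inputs of $\Maj$ complements its output. Hence complementing $b_{m+1}$ together with all the bits $y_i$ used for $P_{m+1}$ leaves the function $P_{m+1}$ unchanged. This operation preserves the distribution of the experiment and the whole input of $\mathcal A$. It follows that $b_{m+1}$ is uniform conditioned on that input.
\end{proof}

A standard argument turns this test into an algorithm that finds the secret.

\begin{proposition}[Recovering a sparse secret]\label{prop:recover}
If~\eqref{eq:condition} holds, then $\SPN(n,t,\eta)$ can be solved with success probability $0.99$ from $O(m\Delta\log(n+1))$ samples in time $\poly(n,\Delta,m,d,T)$.
\end{proposition}

\begin{proof}
Fix $i\in[n]$, and replace the $i$-th coordinate of $u$ in every sample $(u,y)$ by a fresh uniform bit. If $s_i=0$, the results are still $(s,\eta)$-samples. If $s_i=1$, the discarded coordinate masks the label and the results are uniform. By Lemma~\ref{lem:test} and Hoeffding's inequality, $O(\log(n+1))$ runs of \textsc{Test} determine $s_i$ except with probability $1/(100n)$. We use the same original samples for every $i$ and take a union bound.
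\end{proof}

To pass from arbitrary secrets to sparse ones, we use a transformation of Applebaum, Cash, Peikert, and Sahai~\cite{ACPS09}, which makes the noise play the role of the secret. We include the short argument.

\begin{fact}\label{fact:acps}
Let $t=\lceil10\eta n\rceil\le n$. An algorithm that solves $\SPN(n,t,\eta)$ with success probability $0.99$ yields an algorithm that solves $\LPN(n,\eta)$, with $n+7$ more samples and a $\poly(n)$ factor more time.
\end{fact}

\begin{proof}
Draw $n+7$ samples. Except with probability $2^{-7}$ their vectors span $\F^n$. Choose a basis among them without looking at the labels, and write the chosen samples as $(A,y)$ with $y=As+s'$. The entries of $s'$ are independent noise bits, so by Markov's inequality $s'$ has weight at most $t$ with probability at least $0.9$.

Map each further sample $(u,\ip{u}{s}+\xi)$ to the vector $u'=(A^{\mathsf T})^{-1}u$ with the label
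\[
\ip{u}{s}+\xi+\ip{u'}{y}=\ip{u'}{s'}+\xi .
\]
These are independent $(s',\eta)$-samples. Recover $s'$ and output $A^{-1}(y+s')$. The total failure probability is at most $2^{-7}+0.1+0.01<1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lpn}}

\begin{proof}
Let $\Lambda=t\log(n+1)$, and let $\Delta\ge1$ be the least power of two with $\eta^{-\Delta/4}\ge\Lambda^a$. Then
\begin{equation}\label{eq:Delta}
\Delta\le1+\frac{8a\log\Lambda}{\log(1/\eta)}.
\end{equation}
Let $R=\lceil\eta^{-\alpha}\rceil\le2\eta^{-\alpha}$ and $B=R\Delta$. By~\eqref{eq:binom}, the parameters of Definition~\ref{def:table} satisfy
\[
w\le\eta^\alpha t+\Delta,\qquad k\le(3R)^\Delta,\qquad\log d\le w\log(n+1)\le\Delta\Lambda\le2^\Delta\Lambda .
\]
Since $\alpha a=1/4$, we get
\[
(k\log d)^a\le(12\eta^{-\alpha})^{a\Delta}\Lambda^a\le\big(12^a\eta^{-1/2}\big)^\Delta .
\]
The right side is at least $1$, so $m+1$ is at most three times as large, and
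\[
(m+1)(4\eta)^\Delta\le3\big(4\cdot12^a\eta^{1/2}\big)^\Delta .
\]
Thus~\eqref{eq:condition} holds once $4\cdot12^a\eta_0^{1/2}\le1/36$, and Proposition~\ref{prop:recover} applies. By~\eqref{eq:condition} and~\eqref{eq:Delta} we have $m\le\eta^{-\Delta}\le\Lambda^{8a}/\eta$, which gives the bound on the number of samples. Each of $n$, $\Delta$, $m$, and $T$ is at most $\poly(d)$, so the running time is $\poly(d)$. This proves the first part.

For the second part, we apply Fact~\ref{fact:acps} with $t=\lceil10\eta n\rceil\le11\eta n\le n$. The number of samples is $\poly(n)$ because $1/\eta\le n$. Let $x=11\eta^{1+\alpha}n$, so that $w\le\lfloor x\rfloor+\Delta$. Since $3n/x\le\eta^{-2}$,
\[
\log d\le\log\binom{n}{\le x}+\log\binom{n}{\le\Delta}\le2x\log(1/\eta)+\Delta\log(n+1).
\]
If $\eta\le n^{-1/2}$, then $\Delta=O(1)$ by~\eqref{eq:Delta}, and the last term is $O(\log n)$. If $\eta>n^{-1/2}$, then $x\ge n^{3/8}$, and the last term is $O(\log^2n)=O(x)$. In both cases the running time is
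\[
\poly(n)\cdot2^{O(\eta^{1+\alpha}n\log(1/\eta))}.
\]
As $\eta^{\alpha/2}\log(1/\eta)$ tends to $0$ with $\eta$, this is at most $\poly(n)\cdot2^{\eta^{1+\alpha/2}n}$ when $\eta_0$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sublinear}}

Here we take a much larger degree and let the sets $S_j$ of Lemma~\ref{lem:interp} have at most one element each. The number of correct examples that we can generate then nearly matches the number of features.

\begin{proof}
Let $\alpha=\eps/(2a+2)$ and $B=t=\lceil10\eta n\rceil$. Let $\Delta\ge1$ be the least power of two with $\Delta\ge\eta^\alpha t$. For small enough $\eta_0$ we have $\Delta\le\max\{1,2\eta^\alpha t\}\le t\le n$. Now $w=\Delta$, and~\eqref{eq:binom} gives
\[
k\le\Big(\frac{3t}{\Delta}\Big)^\Delta\le\big(3\eta^{-\alpha}\big)^\Delta,
\qquad
d\le\Big(\frac{3n}{\Delta}\Big)^\Delta\le\big(\eta^{-1-\alpha}\big)^\Delta .
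\]
Consequently
\[
k^ad^{1-\eps}\le\big(3^a\eta^{-a\alpha-(1-\eps)-\alpha}\big)^\Delta=\big(3^a\eta^{-1+\eps/2}\big)^\Delta,
\]
and so $(m+1)(4\eta)^\Delta\le3(4\cdot3^a\eta^{\eps/2})^\Delta$. This is at most $1/12$ for small enough $\eta_0$. By Proposition~\ref{prop:recover} and Fact~\ref{fact:acps}, we can solve $\LPN(n,\eta)$ in time $\poly(d)$. Finally, $\Delta\le1+22\eta^{1+\alpha}n$ and $\eta\ge1/n$, so
\[
\log d\le2\Delta\log(1/\eta)\le2\log n+44\eta^{1+\alpha}n\log(1/\eta).
\]
The theorem follows with $c=\alpha/2$, after decreasing $\eta_0$ once more.
\end{proof}

\begin{corollary}
Under the unlimited-sample version of Assumption~\ref{as:lpn}, there is no $\eps\in(0,1)$ for which $d^\eps$-sparse parities can be learned from $d^{1-\eps}$ examples in time $\poly(d)$.
\end{corollary}

\begin{proof}
Use such a learner when $k\le d^\eps$, and Gaussian elimination when $k>d^\eps$. In the second case $k\ge2$, so $3d\le3kd^{1-\eps}\le k^3d^{1-\eps}$. Now apply Theorem~\ref{thm:sublinear} with $a=3$.
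\end{proof}

\section{Lower Bound from Syndrome Decoding}\label{sec:sd}

We now prove the formal version of Theorem~\ref{thm:intro-sd}. It allows the learner considerably more than polynomial time.

\begin{theorem}\label{thm:sd}
For every integer $a\ge1$ and all $\eps,\rho\in(0,1)$ there is a constant $c>0$ with the following property. Suppose there is a parity learner with $\lceil(k\log d)^a\rceil$ examples and time $d^{O(k^c)}$. Then for $t=\lfloor n^{1-\eps}\rfloor$ and all large $n$, the problem $\SD(n,\rho,t)$ can be solved in time $2^{t^{1-c}}$ with probability at least $1/\poly(n)$.
\end{theorem}

A syndrome has only $\lfloor\rho n\rfloor$ bits, which may be far fewer than the number of labels that the learner wants. We stretch it with a tree in the manner of Goldreich, Goldwasser, and Micali~\cite{GGM86}, using each syndrome as a one-time pad for the secrets of many new instances. To keep the degree constant, we describe each secret by a short seed from which it can be computed by a constant-degree polynomial. Seeds of this kind for sparse vectors were used by Jain, Lin, and Sahai~\cite{JLS21}.

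\begin{lemma}[Short seeds for sparse vectors]\label{lem:seed}
Let $r\ge1$ be an integer, $\nu=\lceil n^{1/r}\rceil$, and $\ell=tr\nu$. There are polynomial-time maps $\Expand:\F^\ell\to\F^n$ and $\seed$ such that every coordinate of $\Expand$ has degree at most $r$, and $\Expand(\seed(s))=s$ for every $s\in\F^n$ of weight $t$.
\end{lemma}

\begin{proof}
Identify $[n]$ with a subset of $[\nu]^r$, and view $z\in\F^\ell$ as a list of vectors $z_{i,j}\in\F^\nu$ for $i\in[t]$ and $j\in[r]$. Define
\[
\Expand(z)_{(p_1,\dots,p_r)}=\sum_{i\in[t]}\prod_{j\in[r]}(z_{i,j})_{p_j}.
\]
If the $i$-th element of the support of $s$ is $(p_1,\dots,p_r)$, then $\seed(s)$ sets $z_{i,j}=\one_{\{p_j\}}$. The $i$-th summand is then the indicator of that element.
\end{proof}

We use the following constants, which depend only on $a$ and $\eps$:
\[
r=\lceil2/\eps\rceil,\qquad h=\lceil3(2a+1)/\eps\rceil,\qquad\Delta=r^h,\qquad c=\frac1{4\Delta}.
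\]
From now on $n$ is sufficiently large. Let $L=\lfloor\rho n\rfloor$ and $q=\lfloor L/\ell\rfloor$. Since $\ell=O(n^{1-\eps/2})$, we have $n^{\eps/3}\le q\le n$. For $y\in\F^L$ and $i\in[q]$, we write $y[i]$ for the $i$-th block of $\ell$ consecutive bits of $y$.

We take tables as in Definition~\ref{def:table} with $B=\lceil t^{2c}\rceil\ge\Delta$. By~\eqref{eq:binom},
\begin{equation}\label{eq:sdparams}
k\le(B+1)^\Delta=O(\sqrt t),\qquad\log d=O(t^{1-2c}\log n).
\end{equation}
Both quantities are at most $n$, so the learner uses $m\le n^{2a}$ examples. On the other hand,
\begin{equation}\label{eq:leaves}
q^h\ge n^{2a+1}\ge12m .
\end{equation}

\begin{definition}[Syndrome tree]\label{def:tree}
Take the complete $q$-ary tree whose leaves have depth $h$. For each node $v$, independently draw a uniform matrix $H_v\in\F^{L\times n}$ and a uniform vector $s_v\in\F^n$ of weight $t$. The \emph{pad} of $v$ is $y_v=H_vs_v$. If $v$ is the $i$-th child of $u$, its \emph{ciphertext} is
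\[
C_v=\seed(s_v)+y_u[i].
\]
Define maps $F_v:\F^n\to\F^n$ by $F_{\mathrm{root}}(z)=z$ and, for the $i$-th child $v$ of $u$,
\[
F_v(z)=\Expand\big(C_v+(H_uF_u(z))[i]\big).
\]
For a leaf $v$, let $P_v(z)$ be the first bit of $H_vF_v(z)$, and let $b_v$ be the first bit of $y_v$.
\end{definition}

The functions $P_v$ are determined by the matrices and the ciphertexts, and can be evaluated from them in polynomial time. In the \emph{tree experiment}, we draw independent uniform leaves $v_1,\dots,v_{m+1}$ and set $x_j=\Tab(P_{v_j})$. We run the learner on $(x_1,b_{v_1}),\dots,(x_m,b_{v_m})$ and $x_{m+1}$, and accept if it predicts $b_{v_{m+1}}$.

\begin{lemma}\label{lem:tree}
The tree experiment accepts with probability at least $2/3$. If every pad in Definition~\ref{def:tree} is replaced by an independent uniform string, it accepts with probability at most $7/12$.
\end{lemma}

\begin{proof}
For the first claim, fix all the matrices and secrets. By Lemma~\ref{lem:seed} and induction on the depth, a node $v$ of depth $i$ satisfies $F_v(s_{\mathrm{root}})=s_v$, and the coordinates of $F_v$ have degree at most $r^i$. So for every leaf $v$, the polynomial $P_v$ has degree at most $\Delta$ and $P_v(s_{\mathrm{root}})=b_v$. By Lemma~\ref{lem:interp}, a single $k$-sparse parity $\chi$ satisfies $\chi(\Tab(P_v))=b_v$ for all leaves. The learner thus receives independent, identically distributed examples labeled by $\chi$, and it succeeds with probability at least $2/3$.

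For the second claim, note that the pad of a leaf enters no ciphertext. When the pads are uniform, the bits $b_v$ are therefore uniform and independent of each other and of all the functions $P_v$. By~\eqref{eq:leaves}, the leaf $v_{m+1}$ is among $v_1,\dots,v_m$ with probability at most $1/12$. When it is not, the prediction is correct with probability at most $1/2$.
\end{proof}

\begin{lemma}[Distinguishing one syndrome]\label{lem:hybrid}
There is an algorithm $\mathcal B$, which runs the learner once and takes $\poly(d)$ further time, such that
\[
\Pr[\mathcal B(H,Hs)\text{ accepts}]-\Pr[\mathcal B(H,y)\text{ accepts}]\ge\gamma:=\frac1{24n^h}.
\]
Here $(H,Hs)$ is an instance of $\SD(n,\rho,t)$, and $y\in\F^L$ is uniform and independent of $H$.
\end{lemma}

\begin{proof}
List the $N\le2n^h$ nodes of the tree so that parents come before their children. Let $p_j$ be the probability that the tree experiment accepts when the pads of the first $j$ nodes are replaced by independent uniform strings. By Lemma~\ref{lem:tree}, $p_0-p_N\ge1/12$.

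On input $(H,y)$, the algorithm $\mathcal B$ picks a uniform $j\in[N]$ and lets $v$ be the $j$-th node. It sets $H_v=H$ and $y_v=y$. It draws the matrices and secrets of all other nodes, and gives uniform pads to the nodes before $v$ and true pads to the nodes after $v$. It computes the ciphertexts as in Definition~\ref{def:tree}, except that it draws $C_v$ uniformly if $v$ is not the root. It then runs the tree experiment. None of these steps uses $s_v$.

In both experiment $j-1$ and experiment $j$, the parent of $v$, if there is one, has a uniform pad. The block of that pad which masks $\seed(s_v)$ is used nowhere else. Hence $C_v$ is uniform and independent of $s_v$, of the matrices, of the other ciphertexts, and of the leaf labels, and drawing it afresh changes nothing. So $\mathcal B$ simulates experiment $j-1$ exactly when $y=Hs$, and experiment $j$ exactly when $y$ is uniform. Its advantage is $(p_0-p_N)/N\ge\gamma$.
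\end{proof}

It remains to pass from distinguishing to decoding. This step is known~\cite{FS96,AIK09}, and we derive the form we need from the Goldreich--Levin theorem.

\begin{fact}[Goldreich--Levin~\cite{GL89}]\label{fact:gl}
Let $g$ be a randomized procedure such that $\Pr[g(u)=\ip{u}{s}]\ge1/2+\beta$, over a uniform $u\in\F^n$ and the coins of $g$. Given $\beta$ and oracle access to $g$, one can compute in time $\poly(n,1/\beta)$ a list that contains $s$ with probability at least $1/2$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
Given an instance $(H,y)$ with $y=Hs$, define $g(u)$ as follows. Draw a uniform bit $\sigma$ and a uniform $z\in\F^L$, and run $\mathcal B$ on
\[
H'=H+zu^{\mathsf T},\qquad y'=y+\sigma z .
\]
Output $\sigma$ if $\mathcal B$ accepts, and $\sigma+1$ otherwise.

Over a random instance and a uniform $u$, the matrix $H'$ is uniform and independent of $(s,u,z,\sigma)$, and
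\[
y'=H's+(\sigma+\ip{u}{s})z .
\]
So $(H',y')$ is a syndrome decoding instance when $\sigma=\ip{u}{s}$, and is uniform otherwise. By Lemma~\ref{lem:hybrid}, $g(u)=\ip{u}{s}$ with probability at least $1/2+\gamma/2$. By averaging, for at least a $\gamma/4$ fraction of the pairs $(H,s)$ this probability is at least $1/2+\gamma/4$. We apply Fact~\ref{fact:gl} with $\beta=\gamma/4$ and output a uniform element of the list. The output equals $s$ with probability at least $1/\poly(n)$.

The algorithm makes $\poly(n)$ calls to $\mathcal B$. By~\eqref{eq:sdparams}, the logarithm of its running time is
\[
O(k^c\log d)=O(t^{c/2}\cdot t^{1-2c}\log n),
\]
which is at most $t^{1-c}$ for large $n$.
\end{proof}

\paragraph{Noise rate $n^{-1/2}$.}
As an example, consider the parameters of Alekhnovich's cryptosystem, where the best known attacks take time $2^{\Theta(\sqrt n)}$. The secret has about $\sqrt n$ nonzero entries after the transformation of Fact~\ref{fact:acps}. A learner with exponent $a\ge2$, run directly on the noisy equations, would see more than $\sqrt n$ wrong labels in expectation, so waiting for a clean sample is no faster than Prange's algorithm. By Theorem~\ref{thm:lpn}, the same learner solves LPN at this rate in time $\poly(n)\cdot2^{n^{1/2-1/(16a)}}$. By Theorem~\ref{thm:sd}, it also decodes random codes of rate $1/2$ from $\sqrt n$ errors, with inverse polynomial probability, in time $2^{n^{1/2-\Omega(1)}}$.

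\end{document}
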